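# How Many Pairs of Test Points Does It Take to Beat the Cramér–Rao Bound? A Complex-Analytic Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lai and Khajehnejad bound the mean-squared error of unbiased estimators using $N$ pairs of parameter values. Bounds of this type are widely used to predict the signal-to-noise ratio (SNR) below which the Cramér–Rao bound (CRB) stops being attainable. This suggests two questions: 1) at SNR $\rho$, how many pairs are needed to reach twice the CRB? and 2) how does the predicted threshold move with $N$? We answer both for estimating a frequency, or a direction of arrival, with an arbitrary linear array in Gaussian noise. Let $T$ be the half-length to which the parameter interval would have to be enlarged for a single pair to reach three times the CRB. Up to constant factors and an arbitrarily small relative change of SNR, the number of pairs needed inside the original interval is
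$$\rho\,\sqrt T\,e^{\sqrt{2\pi T}}.$$
The predicted threshold therefore grows linearly in $N$ for commensurate sensor positions, but only as $(\log N)^{4/(K-1)+o(1)}$ for almost every array of $K$ sensors.

We also determine the smallest bias of an estimator whose error at the reference point is at most twice the CRB. For almost every array it is doubly exponentially small in a power of the SNR.

**Keywords:** Cramér–Rao bound, Barankin bound, threshold effect, Diophantine approximation, $\bar\partial$-equation.

## 1 Introduction

Many lower bounds in estimation theory impose unbiasedness at finitely many parameter values. Lower Bounds Series A of Xu, Lai and Khajehnejad [1] imposes one constraint for each of $N$ freely chosen pairs of values. In the example of [1], a single pair beats the CRB because two parameter values give the same distribution.

In an identifiable model with a large sensing budget, no such pair is available. This leads to the question: "How many pairs, placed as well as possible, does it then take to beat the CRB?"

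We study the standard test case, the signal $(e^{it_1\theta},\dots,e^{it_K\theta})$ in Gaussian noise with $|\theta|\le a$. The answer is decided by parameter values outside the model. Continued along the real line, the signal nearly repeats itself at some distance $T$. Many constraints inside $[-a,a]$ force an estimator to be almost unbiased far outside it, and the bound rises when that region reaches the near-repetition. We prove that reaching distance $T$ costs a constant multiple of $\rho\Lambda(T)$ pairs, where
$$\Lambda(T)=\sqrt T\,e^{\sqrt{2\pi T}}.$$
With a sufficiently small constant multiple of this number, every placement returns the CRB to first order.

Thus the threshold predicted by these bounds diverges with $N$, at a rate set by the arithmetic of the sensor positions. For two sensors in the golden ratio, it is of order $(\log N)^4\log\log N$.

Section 2 formulates the problem and Section 3 discusses earlier work. Section 4 treats a single pair. Sections 5 and 6 prove the two halves of the main result, which Section 7 states together with its special cases. Section 8 treats the smallest bias. Two auxiliary lemmas are derived in the Appendix.

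## 2 Problem Formulation

There are $K\ge2$ data sources with positions $t=(t_1,\dots,t_K)\neq0$ and weights $w_j>0$, where $\sum_jw_j=1$. After reordering the sources and rescaling $\theta$, we assume $t_1=1\ge|t_j|$. Put
$$s(x)=\big(\sqrt{w_j}\cos x_j,\ \sqrt{w_j}\sin x_j\big)_{j\le K},\qquad \mu(\theta)=s(t\theta).$$
We observe
$$X=\mu(\theta)+\rho^{-1/2}W,\qquad W\sim\mathcal N(0,I_{2K}),\qquad|\theta|\le a,$$
where $a>0$ and $\mu$ is one-to-one on $[-a,a]$. This is an instance of the Gaussian model of [1], with variance inversely proportional to cost: $\rho$ is the total budget and $w_j$ is the share of source $j$. Amplitudes and phase offsets are known.

All bounds are evaluated at $\theta=0$. We write
$$\|g\|^2=E_0|g(X)|^2,\qquad J=\sum_jw_jt_j^2,\qquad \mathrm{CRB}=\frac1{\rho J}.$$
Given $N$ pairs $\theta_i\ne\theta_i'$, the Series A bound is
$$\min\big\{\|g\|^2:\ E_0g=0,\ \ E_{\theta_i}g-E_{\theta_i'}g=\theta_i-\theta_i'\ \text{ for }1\le i\le N\big\},$$
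with value $+\infty$ if the constraints are infeasible. Let $A_N(\rho,S)$ be its supremum over all choices of pairs in $[-S,S]$. We define the **number of pairs needed** and the **alias radius** by
$$N^*(\rho)=\min\{N:A_N(\rho,a)\ge2\,\mathrm{CRB}\},\qquad T(\rho)=\inf\{S:A_1(\rho,S)\ge3\,\mathrm{CRB}\}.$$
Any two factors $1<k<k'$ could replace 2 and 3.

The array is fixed and $\rho\to\infty$. Constants $c,C>0$ may depend on $t,w,a$ and on the fixed parameters $\delta,b$ introduced below, unless they are called absolute.

## 3 Related Works

When every pair contains $0$, Series A is the test-point form of Barankin's bound [2], used for threshold prediction in [3, 4]. A single pair gives a case of Kiefer's bound [5], which extends the Chapman–Robbins bound [6]. Our upper bounds on $N^*$ use only pairs containing $0$, so all our estimates also hold for the number of classical test points.

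The closest works are [7] and [8]. Abbey and Denny [7] showed that the Barankin bound is infinite, and its computation unstable, when no unbiased estimator exists. Todros, Winik and Tabrikian [8] proved that it is infinite in common signal processing models, and concluded that its approximations cannot reliably predict the threshold. The effects of fixing or optimizing the test points are discussed further in [9]. Our results go beyond divergence in three respects: 1) they give the number of optimally placed constraints at which the bound leaves the CRB; 2) they include a converse for every placement; 3) they reveal the dependence on Diophantine properties of the array. We are not aware of earlier estimates of this kind.

Jung, Schmutzhard and Hlawatsch [10] used analyticity of mean functions in exponential families to show that reducing the parameter set can leave the full Barankin bound unchanged. Section 5 is a quantitative form of that principle. Doss and Sethuraman [11] showed that vanishing bias forces exploding variance when there is no unbiased estimator, and Section 8 quantifies this in our model.

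Interpolation by $\bar\partial$-estimates with singular weights is an established method [12, 13]; see [14] for Gaussian weights. What we add is a weight with the largest possible order of pole mass, and a treatment of a curve that nearly meets itself.

## 4 One Pair on a Long Interval: the Alias Radius

For $z=x+iy\in\mathbb C^K$ let $v=s(z)-s(0)$, and put
$$\Phi(z)=|v|^2=\sum_jw_j\big(\cosh2y_j-2\cos x_j\cosh y_j+1\big),\qquad\Delta(\theta)=\Phi(t\theta).$$
The $j$-th bracket equals $2\cosh y_j(\cosh y_j-\cos x_j)$, so
$$\Phi(z)\ge\Phi(x)+\sum_jw_j\sinh^2y_j.\tag{1}$$
On $\mathbb R^K$ the function $\sqrt\Phi$ is 1-Lipschitz.

The likelihood ratio $Z_z=\exp\big(\rho\,v\cdot(X-s(0))-\rho\,v\cdot v/2\big)$, with the bilinear dot product, is entire in $z$ and satisfies $\|Z_z\|^2=e^{\rho\Phi(z)}$. So if $\|g\|<\infty$, the bias of $g$ extends to the entire function
$$h(\zeta)=E_0[gZ_{t\zeta}]-\zeta.$$
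The first term is bounded on $\mathbb R$, so $g$ cannot be unbiased on an interval. Since $\Phi(t\zeta)\le4\cosh(2\operatorname{Im}\zeta)$, we have
$$|h(\zeta)|+1\le e^{3\rho\cosh(2\operatorname{Im}\zeta)}\qquad\text{if }\|g\|\le1,\ \rho\ge1,\ |\zeta|\le e^\rho.\tag{2}$$

A single pair of real numbers $x,x'$ has the value $(x-x')^2/D_\rho(x,x')$, where $D_\rho(x,x')=\|Z_{tx}-Z_{tx'}\|^2$. Put $\tau=|x-x'|$ and $\bar\Delta=\max(\Delta(x),\Delta(x'))$. The corresponding vectors satisfy $|v-v'|^2=\Delta(\tau)$, so $\bar\Delta\ge\Delta(\tau)/4$. Moreover,
$$\rho\Delta(\tau)\le D_\rho\le\rho\Delta(\tau)(1+\rho\bar\Delta)e^{\rho\bar\Delta},\qquad D_\rho\ge e^{\rho\bar\Delta}\big(1-e^{-\rho\Delta(\tau)}\big).\tag{3}$$
The first two inequalities follow from $D_\rho=\sum_{k\ge1}\rho^k|v^{\otimes k}-v'^{\otimes k}|^2/k!$ and $|v^{\otimes k}-v'^{\otimes k}|\le k\bar\Delta^{(k-1)/2}|v-v'|$. The third holds because the squared cosine of the angle between $Z_{tx}$ and $Z_{tx'}$ is $e^{-\rho\Delta(\tau)}$.

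Let $d$ be the dimension of the $\mathbb Q$-span of $t_1,\dots,t_K$. If $d=1$, then $\mu$ has a least period $P\in2\pi\mathbb Z$, and $a<P/2$. If $d\ge2$, put $e_t(Q)=\min_{1\le q\le Q}\operatorname{dist}(qt,\mathbb Z^K)$, with $q$ an integer.

**Lemma 4.1.** *If $d=1$, then $T(\rho)\to P/2$. If $d\ge2$, then $T(\rho)\to\infty$, and for large $\rho$,*
$$T(\rho)\le C(\rho/\log\rho)^{(d-1)/2},\qquad e_t(T(\rho))^2\le C\log\rho/\rho.$$

*Proof.* If $d=1$, the pair $\pm P/2$ gives $T(\rho)\le P/2$. If $d\ge2$, Dirichlet's theorem gives $e_t(Q)\le CQ^{-1/(d-1)}$. Hence some integer $1\le q\le C(\rho/\log\rho)^{(d-1)/2}$ has $\rho\Delta(2\pi q)\le\frac12\log\rho$. The pair $(2\pi q,0)$ then has value at least $\rho^{-1/2}\ge3\,\mathrm{CRB}$.

Conversely, take a pair with value at least $2\,\mathrm{CRB}$. The first inequality of (3) gives $\Delta(\tau)\le J\tau^2/2$, which keeps $\tau$ away from $0$. For large $\rho$, the last inequality gives
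$$\rho\Delta(\tau)\le4\log(\rho\tau^2).\tag{4}$$
As $\Delta>0$ on $(0,\pi]$, this forces $\tau\ge\pi$. Letting $S\downarrow T(\rho)$, we obtain $\tau\in[\pi,2T(\rho)]$ satisfying (4), so $\Delta(\tau)\le C\log\rho/\rho$. Every finite limit point of these $\tau$ is a period of $\mu$, which proves both limits.

Finally, $\Delta(\tau)\ge16w_{\min}\operatorname{dist}(\tau t/2\pi,\mathbb Z^K)^2$. Since $t_1=1$, the integer $q$ nearest to $\tau/2\pi$ satisfies $1\le q\le T(\rho)$ and $\operatorname{dist}(qt,\mathbb Z^K)^2\le C\Delta(\tau)$. ∎

## 5 Many Pairs on a Short Interval Can Replace One Pair on a Long Interval

We first measure how far the zeros of the bias make themselves felt.

**Lemma 5.1.** *There is an absolute constant $C_*$ with the following property. Let $L\ge1$, $B>0$ and $x_0\in\mathbb R$. Let $h$ be entire, with $\log|h(\zeta)|\le B\cosh(2\operatorname{Im}\zeta)$ for $|\zeta-x_0|\le4L$. If $h$ has $n$ distinct zeros in $[x_0-L,x_0)$, or in $(x_0,x_0+L]$, then*
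$$\log|h(x_0)|\le C_*B\sqrt L-n\,e^{-\sqrt{2\pi L}}.$$

*Proof.* By reflection we may take the zeros on the left, and we may assume $h(x_0)\neq0$. On the unit disc put
$$\sigma(\lambda)=\log\frac{1+\lambda}{1-\lambda}=\alpha+i\beta,\qquad\zeta(\lambda)=x_0-\frac{\sigma(\lambda)^2}{2\pi}.$$
Since $|\beta|<\pi/2$, we have $|2\operatorname{Im}\zeta|\le|\alpha|$, and so
$$\cosh(2\operatorname{Im}\zeta)\le\cosh\alpha\le|1-\lambda|^{-1}+|1+\lambda|^{-1}.$$

Let $\alpha_0=\sqrt{2\pi L}$ and $r=1-e^{-\alpha_0}/2$. For $|\lambda|\le r$ we have $|\sigma|\le\sigma(r)\le2\alpha_0$, so $|\zeta-x_0|\le4L$. The mean of $\log|h\circ\zeta|$ over $|\lambda|=r$ is therefore at most an absolute multiple of $B\log\frac1{1-r}$, hence at most $C_*B\sqrt L$.

Each zero of $h$ gives two zeros $\pm\lambda_i$ of $h\circ\zeta$, with $0<\lambda_i\le\tanh(\alpha_0/2)\le1-e^{-\alpha_0}$. Thus $\log(r/\lambda_i)\ge e^{-\alpha_0}/2$, and Jensen's formula gives the claim. ∎

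**Theorem 5.2.** *Put $L=T(\rho)+a+2$ and $n=\lceil(3C_*+20)\rho\Lambda(L)\rceil$, and let $\rho$ be large. Let $h$ be the bias of an estimator with $\|g\|^2\le2\,\mathrm{CRB}$, and let $Q$ be a polynomial with $|Q(\zeta)|\le e^{-20\rho}$ for $|\zeta|\le5L$. Then $h-Q$ has at most $2n$ distinct zeros in $[-a,a]$. In particular, $N^*(\rho)\le2n$.*

*Proof.* Write $T=T(\rho)$, and suppose there are $2n+1$ zeros. For any $|x_0|\le T+2$, at least $n$ of them lie strictly on one side of $x_0$, within distance $L$. By Lemma 4.1 we have $5L\le e^\rho$, so (2) lets us apply Lemma 5.1 to $h-Q$ with $B=3\rho$. This gives $|h(x_0)|\le2e^{-20\rho}$.

Cauchy's estimate and (2) give $|h''(x_0)|\le2e^{12\rho}$. Taylor's formula with step $e^{-16\rho}$ then yields $|h'|\le5e^{-4\rho}$ on $[-T-1,T+1]$. For $x,x'$ in that interval,
$$(1-5e^{-4\rho})|x-x'|\le|E_xg-E_{x'}g|\le\|g\|\,D_\rho(x,x')^{1/2}.$$
Hence $\|g\|^2\ge(1-o(1))A_1(\rho,T+1)\ge(3-o(1))\,\mathrm{CRB}$, a contradiction.

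For the last claim, take $Q=0$ and $2n$ distinct pairs $(\theta_i,0)$. The bias of a feasible estimator vanishes at $0$ and at every $\theta_i$. ∎

## 6 Nearly Efficient Estimators which Are Unbiased at Any Prescribed Points

For the converse we must construct an estimator for every placement of the pairs. We use three tools, the first two of which are proved in the Appendix. Let $\mathbb M=\mathbb C^K/2\pi\mathbb Z^K$, with Lebesgue measure, and let $\rho'=\rho-2/w_{\min}$.

**Lemma 6.1.** *For every $L>0$ there are a number $M(L)\ge L^2$ and a subharmonic function $u$ of $\zeta=x+iy\in\mathbb C$ such that*

1. *$u\le\cosh2y$ everywhere, with equality for $|x|\ge L$;*
2. *$u\le M(L)\log|\zeta|+O(1)$ near $0$.*

*For $L\ge1/2$ one can take $M(L)\ge c\Lambda(L)$, with $c$ absolute.*

**Lemma 6.2.** *Let $U$ be holomorphic on $\mathbb M$, with $I=\int_{\mathbb M}|U|^2e^{-\rho'\Phi}<\infty$. Then there is a complex-valued $g$ with $\|g\|^2\le\rho^KI$ and $E_0[gZ_x]=U(x)$ for all $x\in\mathbb R^K$.*

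The third tool is Hörmander's estimate [12], in the form of [13, Théorème 5.1], on the flat Stein manifold $\mathbb M$:

> Let $\varphi$ be plurisubharmonic on $\mathbb M$, with Levi form at least $\gamma|\xi|^2$ in the sense of distributions, where $\gamma>0$. Let $\Theta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\Theta|^2e^{-\varphi}<\infty$. Then $\bar\partial V=\Theta$ has a solution with $\int|V|^2e^{-\varphi}\le C\gamma^{-1}\int|\Theta|^2e^{-\varphi}$, where $C$ is a normalization constant.

**Theorem 6.3.** *Fix $0<\delta<1$ and $b>0$, and let $\rho$ be large. Suppose $a+b<S<T((1-\delta)\rho)$, and put $M=M(S-a-b)$. For any $\theta_1,\dots,\theta_n\in[-a,a]$ with $n\le\rho w_1M/(32K)$, there is an estimator $g$ with*
$$E_{\theta_i}g=\theta_i\quad(1\le i\le n),\qquad\|g\|^2\le(1+C\rho^{-\delta/8})\,\mathrm{CRB}.$$

*Proof.* The linear estimator $g_0=\mu'(0)\cdot(X-\mu(0))/J$ has $\|g_0\|^2=\mathrm{CRB}$. Its mean is $\theta-f(\theta)$, where
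$$f(\zeta)=\zeta-J^{-1}\sum_jw_jt_j\sin(t_j\zeta).$$
It suffices to find a holomorphic $U$ on $\mathbb M$ with
$$U(t\theta_i)=f(\theta_i),\qquad\rho^K\int_{\mathbb M}|U|^2e^{-\rho'\Phi}\le C\rho^{-1-\delta/4}.\tag{5}$$
We then add to $g_0$ the real part of the function given by Lemma 6.2.

Let $R^2=8K^2/w_{\min}$. On $\mathbb C^K$ we use the linear coordinates
$$\zeta=z_1=x+iy,\qquad p=p(z)=\frac{\sqrt\rho}R\,(z_j-t_jz_1)_{j\ge2}.$$
The tube $\mathcal T=\{|x|\le S,\ |p|\le1\}$ surrounds the line $z=t\zeta$.

**Step 1: the tube overlaps its translates in at most one way.** Put $\rho_0=(1-\delta)\rho$. Since $S<T(\rho_0)$,
$$\rho(x-x')^2\le C\,D_{\rho_0}(x,x')\qquad\text{for }|x|,|x'|\le S.\tag{6}$$
Taking $x'=0$ gives
$$\rho x^2\le Ce^{\rho_0\Delta(x)}\qquad\text{for }|x|\le S.\tag{7}$$

Let $\omega\in2\pi\mathbb Z^K$ be nonzero with $|p(\omega)|\le4$. For large $\rho$ this forces $\omega_1\ne0$. Also
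$$\rho\Delta(\omega_1)=\rho\Phi(t\omega_1-\omega)\le R^2|p(\omega)|^2,\tag{8}$$
so (7) forces $|\omega_1|>S$.

If $\mathcal T$ meets $\mathcal T+\omega$, then $|\omega_1|\le2S$ and $|p(\omega)|\le2$. The difference of two distinct such vectors with positive first coordinates would contradict the previous paragraph. So $\mathcal T$ meets at most two other translates, $\mathcal T\pm\omega$, where $S<\omega_1\le2S$. Every point lies in at most two translates. If there is no such $\omega$, omit all terms involving it below.

Put $\eta=p(\omega)$. Then $|\eta|\le2$, and $\eta\neq0$ by (8) and (6) applied to the pair $\pm\omega_1/2$. Define
$$O=\{x:\ \omega_1-S\le|x|\le S\},\qquad F(x)=\begin{cases}1/|\eta|,&x\in O,\\1,&x\notin O.\end{cases}$$
We claim that
$$(1+x^2)F(x)^2\le C\rho^{-1}e^{(1-3\delta/4)\rho\Delta(x)}\qquad\text{if }x\in O\text{ or }\pi\le|x|\le S.\tag{9}$$
Outside $O$ this follows from (7). For $x\in O$, apply (6) and the upper bound in (3) to $x'=x-\omega_1\operatorname{sgn}x$. By (8), this pair has $\rho\Delta(\tau)\le R^2|\eta|^2$ and $\sqrt{\rho\bar\Delta}\le\sqrt{\rho\Delta(x)}+2R$. Hence $\rho\omega_1^2\le C|\eta|^2e^{(1-3\delta/4)\rho\Delta(x)}$, which gives (9).

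**Step 2: the weight.** Take $u$ from Lemma 6.1 with $L=S-a-b$, and put
$$G(\zeta)=\frac4M\sum_{i=1}^n\big(\cosh2y-u(\zeta-\theta_i)\big).$$
Then $G\ge0$, and $G=0$ for $|x|\ge S-b$. Let $\ell(r)=\log r+1-r$ for $r\le1$, and $\ell(r)=0$ for $r\ge1$. With $\kappa=K-\frac12$, define
$$\psi_0=\max\{\ell(|p|^2),-G(\zeta)\},\qquad\psi(z)=\sum_{k\in\mathbb Z^K}\psi_0(z+2\pi k),\qquad\varphi=\rho'\Phi+\kappa\psi.$$
The function $\psi_0$ is nonpositive and supported in $\mathcal T$.

The function $\ell(|p|^2)+|p|^2$ is convex and increasing in $\log|p|^2$, and $-G+(4n/M)\cosh2y$ is subharmonic. Therefore $\psi_0+|p|^2+(4n/M)\cosh2y$ is plurisubharmonic. Locally $\psi$ has at most two terms, so the Levi form of $\varphi$ is at least
$$\rho'\sum_jw_j\cosh(2\operatorname{Im}z_j)|\xi_j|^2-\frac{8Kn}M\cosh(2y)|\xi_1|^2-\frac{2K^2\rho}{R^2}|\xi|^2\ \ge\ \frac{\rho w_{\min}}4|\xi|^2.\tag{10}$$
Here we used $\rho'\ge3\rho/4$ and the bound on $n$.

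Near $t\theta_i$, the function $e^{-\varphi}$ is at least a positive multiple of $\max(|p|,|\zeta-\theta_i|^2)^{1-2K}$. Integrating over $|p|\le|\zeta-\theta_i|^2$ leaves a multiple of $|\zeta-\theta_i|^{-2}$. So $e^{-\varphi}$ is not integrable near $t\theta_i$.

**Step 3: a smooth interpolant.** Choose a smooth cutoff $\chi$ equal to 1 on $[-S+b,S-b]$ and supported in $(-S,S)$. Choose a smooth cutoff $\chi_2(p)$ equal to 1 for $|p|\le1/2$ and supported in $|p|<1$. Both take values in $[0,1]$ and have first derivatives bounded by $C$. With $\langle p,\eta\rangle=\sum_jp_j\bar\eta_j$, put
$$B=1-\big(\chi(x-\omega_1)-\chi(x+\omega_1)\big)\frac{\langle p,\eta\rangle}{|\eta|^2},\qquad\Xi=\chi(x)\chi_2(p)B,$$
$$U_1(z)=\sum_{k\in\mathbb Z^K}f(z_1+2\pi k_1)\,\Xi(z+2\pi k).$$
We have $\Xi(t\theta_i)=1$ and $\Xi(t\theta_i\pm\omega)=0$, so $U_1(t\theta_i)=f(\theta_i)$. Also $|\Xi|\le CF(x)$. We claim that on $\mathcal T$,
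$$|\bar\partial\Xi|^2e^{-\kappa\psi}\le C\rho F(x)^2\big(|p|^{3-2K}+|p-\eta|^{3-2K}+|p+\eta|^{3-2K}\big),\tag{11}$$
where $\bar\partial\Xi$ is measured in the coordinates $z$.

By symmetry, take $x\ge0$. Then $\chi(x+\omega_1)=0$ and $\psi=\psi_0(z)+\psi_0(z-\omega)$. Call the first term *active* if $|x|<S-b$, and the second *active* if $|x-\omega_1|<S-b$. An inactive term is zero. The two terms are always at least $\log|p|^2$ and $\log\min(1,|p-\eta|^2)$, respectively. There are three cases.

- *Neither is active.* Then $\psi=0$ and $|\bar\partial\Xi|\le C\sqrt\rho\,F$.
- *Only the first is active.* Then $\chi(x)=1$ locally, and $\bar\partial\Xi=B\,\bar\partial\chi_2+\chi_2\,\bar\partial B$. The first summand vanishes for $|p|<1/2$, and $|\bar\partial B|\le CF|p|$. So $|\bar\partial\Xi|\le C\sqrt\rho\,F|p|$.
- *The second is active.* Then locally $B=\langle\eta-p,\eta\rangle/|\eta|^2$, which is holomorphic. So $|\bar\partial\Xi|\le C\sqrt\rho\,F|p-\eta|$. If the first term is also active, then $\bar\partial\Xi$ vanishes unless $|p|\ge1/2$, and there $\psi_0(z)\ge-\log4$.

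Since $2-2\kappa=3-2K$, each case gives (11). The bracket in (11) has a bounded integral over the unit ball of $\mathbb C^{K-1}$, uniformly in $\eta$.

**Step 4: the integrals.** On $\mathcal T$ we have $\big|\sqrt{\rho\Phi(\operatorname{Re}z)}-\sqrt{\rho\Delta(x)}\big|\le R$. With (1), this gives
$$\rho'\Phi(z)\ge(1-\delta/4)\rho\Delta(x)+\tfrac12\rho w_1\sinh^2y-C.$$
At most two terms of $U_1$ are nonzero at any point, and integration over $p$ contributes a factor $C\rho^{1-K}$. Hence
$$\rho^K\int_{\mathbb M}\Big(|U_1|^2e^{-\rho'\Phi}+\rho^{-1}|\bar\partial U_1|^2e^{-\varphi}\Big)\le C\rho\iint_{|x|\le S}|f|^2F^2e^{-(1-\delta/4)\rho\Delta(x)-\frac12\rho w_1\sinh^2y}\,dx\,dy.\tag{12}$$

For $|x|\le\pi$ with $x\notin O$, we have $F=1$, $|f|\le C(x^2+\sinh^2y)$ and $\Delta(x)\ge cx^2$. These $x$ contribute $O(\rho^{-2})$ to the right side of (12).

For the remaining $x$, use $|f|^2\le C(1+x^2)\cosh^2y$ and (9). Note that (9) implies $e^{\rho\Delta(x)}\ge c\rho$. The integral in $y$ is $O(\rho^{-1/2})$, so these $x$ contribute at most
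$$C\rho^{-1/2-\delta/4}\int_{-S}^Se^{-\delta\rho\Delta(x)/4}\,dx.$$
The real tube $\mathcal T\cap\mathbb R^K$ covers the torus $\mathbb R^K/2\pi\mathbb Z^K$ at most twice, and $\rho\Phi\le2\rho\Delta(x)+2R^2$ on it. Therefore
$$\rho^{-(K-1)/2}\int_{-S}^Se^{-\delta\rho\Delta/4}\,dx\le C\int_{[-\pi,\pi]^K}e^{-\delta\rho\Phi/8}\le C\rho^{-K/2}.$$
So (12) is $O(\rho^{-1-\delta/4})$.

**Step 5: the correction.** By (10) and Hörmander's estimate, there is $V$ with $\bar\partial V=\bar\partial U_1$ and
$$\int|V|^2e^{-\rho'\Phi}\le\int|V|^2e^{-\varphi}\le\frac C\rho\int|\bar\partial U_1|^2e^{-\varphi}.$$
Then $U=U_1-V$ is holomorphic, so $V$ is continuous. Because $e^{-\varphi}$ is not integrable near $t\theta_i$, we must have $V(t\theta_i)=0$. Together with Step 4, this proves (5). ∎

## 7 The Number of Pairs Needed to Beat the Cramér–Rao Bound

Our main result holds for every array, with no arithmetic assumption.

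**Theorem 7.1.** *For every $0<\delta<1$ and all large $\rho$,*
$$c\,\rho\,\Lambda\big(T((1-\delta)\rho)\big)\ \le\ N^*(\rho)\ \le\ C\,\rho\,\Lambda\big(T(\rho)\big).$$
*For every $N$ below the left side, $A_N(\rho,a)\le(1+C\rho^{-\delta/8})\,\mathrm{CRB}$.*

*Proof.* For arguments bounded away from zero, a bounded shift changes $\Lambda$ by a bounded factor. So the upper bound is Theorem 5.2.

For the lower bound, put $T_-=T((1-\delta)\rho)$. By Lemma 4.1 there is a fixed $b>0$ with $T_-\ge a+3b$ for large $\rho$. Take $S=T_--b$. Lemma 6.1 gives $M(S-a-b)\ge c\Lambda(T_-)$. Apply Theorem 6.3 to the point $0$ and the $2N$ endpoints of the pairs. The resulting estimator is feasible for Series A. ∎

Thus optimizing over all placements of $N$ pairs reduces to the explicit one-pair formula, on an interval of half-length about $\log^2(N/\rho)/(2\pi)$.

### 7.1 Special Cases: the Predicted Threshold

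The threshold predicted with $N$ pairs is $\rho_N=\sup\{\rho:N^*(\rho)\le N\}$. The following orders come from Theorem 7.1 and Lemma 4.1.

**Special Case a): typical arrays.** Suppose $d\ge2$ and $e_t(Q)=Q^{-1/(d-1)+o(1)}$. This holds for almost every $(t_2,\dots,t_K)$, with $d=K$, by the Borel–Cantelli lemma. It also holds for algebraic positions by Schmidt's theorem [15]. Then
$$N^*(\rho)=\exp\big(\rho^{(d-1)/4+o(1)}\big),\qquad\rho_N=(\log N)^{4/(d-1)+o(1)}.$$

**Special Case b): badly approximable arrays.** If $d\ge2$ and $e_t(Q)\ge cQ^{-1/(d-1)}$, then
$$\log N^*(\rho)\asymp(\rho/\log\rho)^{(d-1)/4},\qquad\rho_N\asymp(\log N)^{4/(d-1)}\log\log N.$$

**Special Case c): commensurate arrays.** If $d=1$, then $N^*(\rho)\asymp\rho$ and $\rho_N\asymp N$. For every other array, $N^*(\rho)/\rho\to\infty$. We can also locate the constant in the linear law.

**Theorem 7.2.** *Let $d=1$ and $L=P/2-a\ge1$. With absolute constants $c,C$, for all large $\rho$,*
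$$c\,\frac{w_1}K\,\Lambda(L)\le\frac{N^*(\rho)}\rho\le C\Lambda(L).$$

*Proof.* For the lower bound, use Theorem 6.3 with $\delta=1/2$, $b=1/4$ and $S=P/2-1/4$.

For the upper bound, choose $\lceil3C_*\rho\Lambda(L+1)\rceil$ distinct points in $(\max(0,a-1),a)$. Pair each of them, and each of their negatives, with $0$. If a feasible $g$ had $\|g\|\le1$, then (2) and Lemma 5.1 would give $|h(\pm P/2)|\le1$. But periodicity gives $h(-P/2)-h(P/2)=P\ge2\pi$. ∎

For example, take $K$ equally weighted sensors at $1,\dots,K$, with the phase increment confined to $[-\alpha,\alpha]$ for a fixed $\alpha<\pi$. Then $L=K(\pi-\alpha)$, and at sufficiently high SNR,
$$\log(N^*/\rho)=\sqrt{2\pi K(\pi-\alpha)}+O(\log K).$$

### 7.2 A Simple Example: Two Sensors in the Golden Ratio

Let $t=(1,\gamma)$ with $\gamma=(\sqrt5-1)/2$, and let $w_1=w_2=1/2$. Put
$$Q=\pi\sqrt{\frac{\rho}{5(1+\gamma^2)\log\rho}}.$$
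Fix $\epsilon>0$, and suppose consecutive Fibonacci numbers $q'<q$ satisfy $(1+\epsilon)q'\le Q\le(1-\epsilon)q$. Then
$$N^*(\rho)\asymp\rho\,\sqrt q\,e^{2\pi\sqrt q}.$$

To see this, note that when $\operatorname{dist}(n\gamma,\mathbb Z)$ is small, the minimum of $\Delta$ near $2\pi n$ is asymptotic to $2\pi^2\operatorname{dist}(n\gamma,\mathbb Z)^2/(1+\gamma^2)$. For Fibonacci $n$ the distance is asymptotic to $1/(\sqrt5n)$, so the minimum of $\rho\Delta$ is asymptotic to $2(Q/n)^2\log\rho$. Since $\log(\rho q^2)\sim2\log\rho$, a pair $(2\pi q+o(1),0)$ exceeds $3\,\mathrm{CRB}$.

Now suppose a pair with $|x|,|x'|\le2\pi q-1$ reached $2\,\mathrm{CRB}$. Its lag lies in $[\pi,4\pi q]$, so $\rho\Delta(\tau)\ge c\rho/q^2\to\infty$. By (3), $\rho\bar\Delta\le(2+o(1))\log\rho$. One endpoint must then lie near $2\pi n$ with $1\le|n|<q$. There $\operatorname{dist}(n\gamma,\mathbb Z)\ge\operatorname{dist}(q'\gamma,\mathbb Z)$, which gives $\rho\bar\Delta\ge(2(1+\epsilon)^2-o(1))\log\rho$, a contradiction.

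Hence $|T(\rho)-2\pi q|\le1$. The same holds at $(1-\delta)\rho$ for small $\delta$, and Theorem 7.1 gives the claim.

## 8 The Smallest Bias of a Nearly Efficient Estimator

The same quantity controls how nearly unbiased an estimator can be on the whole interval. Let
$$\varepsilon^*(\rho)=\inf\Big\{\sup_{|\theta|\le a}|E_\theta g-\theta|:\ \|g\|^2\le2\,\mathrm{CRB}\Big\}.$$
As in Barankin's theory, the mean-squared error is constrained only at the reference point.

**Theorem 8.1.** *Let $d\ge2$ and $0<\delta<1$. Put $T=T(\rho)$ and $T_-=T((1-\delta)\rho)$. For all large $\rho$,*
$$c\,\rho\,\Lambda(T_-)\log T_-\ \le\ \log\frac1{\varepsilon^*(\rho)}\ \le\ C\,\rho\,\Lambda(T)\log T.$$

*Proof.* Theorem 6.3 gives an estimator with $\|g\|^2\le2\,\mathrm{CRB}$ whose bias has $n\ge c\rho\Lambda(T_-)$ distinct zeros in $[-a,a]$. Divide out these zeros, and apply the maximum principle and (2) on $|\zeta|\le\sqrt{T_-}$. This gives
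$$\sup_{[-a,a]}|h|\le\Big(\frac{2a}{\sqrt{T_-}-a}\Big)^n\exp\big(3\rho e^{2\sqrt{T_-}}\big).$$
Since $2<\sqrt{2\pi}$, the last factor is $e^{o(n)}$. This proves the first inequality.

For the second, take $L$ and $n$ from Theorem 5.2. Suppose $\|g\|^2\le2\,\mathrm{CRB}$ and $|h|\le\varepsilon$ on $[-a,a]$. Let $Q$ be the polynomial of degree at most $2n$ that interpolates $h$ at the $2n+1$ points $ja/n$, $|j|\le n$. For $|\zeta|\le5L$, Lagrange's formula gives
$$|Q(\zeta)|\le\varepsilon\sum_{j=0}^{2n}\frac{(6Ln/a)^{2n}}{j!\,(2n-j)!}\le\varepsilon\,(6eL/a)^{2n}.$$
By Theorem 5.2 the right side must exceed $e^{-20\rho}$. ∎

For almost every array, therefore, $\varepsilon^*(\rho)=\exp\big(-\exp(\rho^{(K-1)/4+o(1)})\big)$. Exact unbiasedness forces infinite variance in this model, yet allowing a bias of this size brings the error at the reference point within twice the CRB.

## 9 Appendix

### 9.1 Derivation of Lemma 6.1

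With $\ell$ as in Step 2 above, the function $u=\cosh2y+L^2\ell(|\zeta|^2/L^2)$ is the sum of the subharmonic functions $\cosh2y-|\zeta|^2$ and $L^2\ell(|\zeta|^2/L^2)+|\zeta|^2$. It gives $M=2L^2$. It remains to obtain $M\ge c\Lambda(L)$ for large $L$. All constants in this subsection are absolute.

**A harmonic barrier.** For $\xi\in\mathbb C$ write $2\pi\xi=\sigma^2$, where $\sigma=\alpha+i\beta$ and $\alpha\ge0$. Since $\sigma\sinh\sigma$ is even, the function
$$H(\xi)=\operatorname{Re}(\sigma\sinh\sigma)=\alpha\sinh\alpha\cos\beta-\beta\cosh\alpha\sin\beta$$
is harmonic on $\mathbb C$. Note that $2\operatorname{Im}\xi=2\alpha\beta/\pi$. We claim that for $\operatorname{Re}\xi\ge-3$,
$$-H\le C_0\cosh(2\operatorname{Im}\xi),\qquad\text{and}\qquad|H|\le C_0\cosh(2\operatorname{Im}\xi)\ \text{ if }|\beta|\ge\pi/2.\tag{13}$$
By symmetry take $\beta\ge0$. If $\alpha\le4$, then $\beta^2\le16+6\pi$ and $H$ is bounded. Now let $\alpha>4$.

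- If $\beta=\pi/2+r$ with $r\ge0$, then $|H|\le(2+2\alpha r)e^\alpha\le\pi e^{\alpha+2\alpha r/\pi}\le2\pi\cosh(2\alpha\beta/\pi)$.
- If $\beta=\pi/2-r$ with $0\le r\le\pi/2$, then $-H\le\frac\pi2\cosh\alpha-\frac2\pi\alpha r\sinh\alpha$. This is negative when $\alpha r\ge3$. Otherwise $2\alpha\beta/\pi\ge\alpha-2$, so $\cosh\alpha\le e^2\cosh(2\alpha\beta/\pi)$.

This proves (13).

On the strip $|x|<L+1$, define the subharmonic function
$$u_0(\zeta)=C_0^{-1}\max\{-H(L-2-\zeta),\,-H(L-2+\zeta)\}.$$
By (13), $u_0\le\cosh2y$. On the lines $|x|=L-\pi/2$, one of the two arguments has real part $\pi/2-2<-\pi/8$, hence has $|\beta|>\pi/2$. So $u_0\ge-\cosh2y$ on these lines.

**The pole.** Both arguments have $|\beta|<\pi/2$ exactly on the lens
$$\Omega=\{|x|+2y^2/\pi<L-2+\pi/8\}.$$
On $\partial\Omega$ one of them has $|\beta|=\pi/2$, so $u_0>0$ there. Put $Y=\sqrt{\pi L/2}$. The closure of $\Omega$ lies in $\{|x|<L-\pi/2,\ |y|<Y\}$, where
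$$\Gamma(\zeta)=\log\Big|\tanh\frac{\pi\zeta}{4Y}\Big|$$
is negative and subharmonic.

For large $L$, the disc $\mathcal D=\{|\zeta|\le Y/4\}$ lies in $\Omega$. On its boundary $\Gamma\ge-C$, and the two arguments have
$$\sigma=\sqrt{2\pi L}\pm\frac{\pi\zeta}{2Y}+o(1).$$
Thus $|\sigma-\sqrt{2\pi L}|\le\pi/8+o(1)$, which gives $u_0\le-c\Lambda(L)$ on $\partial\mathcal D$. For $M=c_1\Lambda(L)$ with $c_1$ small, we get $M\Gamma>u_0$ on $\partial\mathcal D$.

**Gluing.** For $|x|\ge L-\pi/2$ put $u_1=\cosh2y\,\cos\big(2(L-|x|)_+\big)$. This function is $C^1$, is harmonic for $|x|<L$, and equals $\cosh2y$ for $|x|\ge L$. So it is subharmonic. It equals $-\cosh2y$ on $|x|=L-\pi/2$. Define
$$u=\begin{cases}M\Gamma&\text{on }\mathcal D,\\ \max(u_0,M\Gamma)&\text{on }\Omega\setminus\mathcal D,\\ u_0&\text{on the rest of }|x|\le L-\pi/2,\\ \max(u_0,u_1)&\text{on }L-\pi/2<|x|<L+1,\\ \cosh2y&\text{on }|x|\ge L+1.\end{cases}$$
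At each interface, the function being dropped is no larger than the one being kept. So $u$ is subharmonic. Properties 1 and 2 hold by construction. ∎

### 9.2 Derivation of Lemma 6.2

Let $\mathcal I_k$ and $\mathcal K_k$ denote the modified Bessel functions, and put $\rho_j=\rho w_j$. For real $x$, the normalized likelihood ratios $\tilde Z_x=e^{-\rho\Phi(x)/2}Z_x$ satisfy
$$E_0[\tilde Z_x\tilde Z_{x'}]=\prod_je^{-\rho_j(1-\cos(x_j-x_j'))}=\sum_{k\in\mathbb Z^K}\lambda_ke^{ik\cdot(x-x')},\qquad\lambda_k=\prod_je^{-\rho_j}\mathcal I_{k_j}(\rho_j).$$
Hence the random variables $Y_k=(2\pi)^{-K}\int_{[-\pi,\pi]^K}\tilde Z_xe^{ik\cdot x}dx$ are orthogonal, with $\|Y_k\|^2=\lambda_k$ and $E_0[Y_k\tilde Z_x]=\lambda_ke^{ik\cdot x}$.

Expand
$$U(z)\exp\Big(-\sum_j\rho_j(1-\cos z_j)\Big)=\sum_ka_ke^{ik\cdot z}.$$
If $\sum_k|a_k|^2/\lambda_k$ is finite, then $g=\sum_ka_kY_k/\lambda_k$ has that squared norm and satisfies $E_0[gZ_x]=U(x)$. It remains to bound the sum.

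By (1), $\prod_j\cosh2y_j\le\exp(2\sum_j\sinh^2y_j)\le e^{2\Phi/w_{\min}}$. Parseval's identity in $x$ therefore gives
$$I\ge\int|U|^2e^{-\rho\Phi}\prod_j\cosh2y_j=(2\pi)^K\sum_k|a_k|^2\prod_j\int_{\mathbb R}e^{-2k_jy-\rho_j(\cosh2y-1)}\cosh2y\,dy.$$
The $j$-th integral equals $\frac12e^{\rho_j}(\mathcal K_{k_j-1}+\mathcal K_{k_j+1})(\rho_j)$.

For $\nu\ge0$ and argument $r>0$, we have $\mathcal I_\nu\mathcal K_{\nu+1}+\mathcal I_{\nu+1}\mathcal K_\nu=1/r$, together with $\mathcal I_{\nu+1}\le\mathcal I_\nu$ and $\mathcal K_\nu\le\mathcal K_{\nu+1}$ [16, §§10.28, 10.37]. So $\mathcal I_\nu\mathcal K_{\nu+1}\ge1/(2r)$. Taking $\nu=|k_j|$, the product of the integrals is at least $(4\rho)^{-K}/\lambda_k$. Thus $\sum_k|a_k|^2/\lambda_k\le\rho^KI$. ∎
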